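# THE SPEED OF SOCIAL LEARNING AND THE WIDTH OF THE NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myopic Bayesian agents in a finite directed network learn a binary state from private signals and from the actions they observe. Signals are conditionally i.i.d., symmetric and light-tailed. We show that the highest possible speed of learning is governed by the *width* $w$ of the network: the largest number of agents none of whom observes another, even indirectly. Over acyclic networks of width $w$, the supremum of the speed is exactly $w$ times the Kullback–Leibler divergence of one signal. Over all networks with $N$ agents it is $O(w\log(2N/w))$. This order is attained for a class of unbounded signals that includes uniformly distributed private beliefs. For these signals, making some one-way links mutual can raise an agent's speed by an unbounded factor.

JEL classifications: C73, D83, D85

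## 1. Introduction

People who advise a decision maker usually also watch one another. This improves their judgment, but it makes their advice depend less on what they alone know. Harel, Mossel, Strack, and Tamuz [2014] found that the second effect can dominate: of two Bayesian agents, the first learns faster when the second cannot see her. They suggested that a planner might want agents to gather information independently.

We ask how much independence fast learning requires, in a society with an arbitrary pattern of one-way and two-way links. The two extreme cases are understood. If everyone influences everyone else, the speed of learning is bounded however large the society is. If one agent watches many isolated ones, her speed is proportional to their number. Hierarchies, layered organizations and systems of committees lie between these extremes.

In our model each of $N$ agents receives a signal about a binary state in every period. She sees the past actions of some other agents, and takes the action that she considers more likely to match the state. Signals are conditionally i.i.d., symmetric and light-tailed. An agent's *speed* is the exponential rate at which her probability of a mistake vanishes. Let $\kappa$ be the Kullback–Leibler divergence between the two conditional distributions of a signal. Let $w$ be the largest number of agents none of whom influences another.

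Our main result (Theorem 1) covers two kinds of networks.

1. **Unidirectional observation.** In an acyclic network every agent's speed is less than $w\kappa$. For every $w$, some acyclic networks of width $w$ come arbitrarily close to this bound.
2. **Observation with feedback.** In an arbitrary network every agent's speed is at most a constant times $w\log(2N/w)$. This order is attained whenever the log-likelihood ratio of a signal has a density that is bounded below by a decaying exponential.

It follows that a large society can pass a positive share of its information to some agent only if a positive share of its members are mutually uninfluenced.

The logarithm reverses the two-agent comparison. Under the density condition, we construct a network of width one in which all speeds are below $\kappa$. Making some of its links mutual raises one agent's speed to order $\log N$. Making the remaining links mutual brings it back below $\kappa$.

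The explanation is that an agent's actions reveal new information at a positive rate, along a typical history, only if her own speed is below $\kappa$. In a one-way chain, whatever an agent reveals is added to the speed of her successors, so the whole chain reveals less than $\kappa$. A committee whose members watch each other behaves differently. If only one member sees the outside world, then only she must be misled for a wrong consensus to survive correct outside advice. Such a committee can reveal information of order $1/k$ while improving on its predecessor's speed by only order $1/k^2$. The second series converges and the first does not, so a long chain of committees keeps producing information.

Our results are extremal, and do not give a formula for each individual network. We also do not know whether the logarithm is attained for binary or Normal signals.

**Relation to the literature.** Harel et al. [2021] bound the speed in complete networks independently of their size, and Huang, Strack, and Tamuz [2024] do so for all strongly connected networks. Brandl [2025] shows that, in any network and under any strategies, the slowest agent's speed is at most $\kappa$. For binary signals, Liu [2026] finds the exact equilibrium speed in the complete network and shows that no network does better for its slowest agent. Rospuskova [2026] proves that, in any directed network with symmetric signals, observing someone is strictly faster than autarky. The upper bounds in these papers concern either strongly connected networks or the slowest agent. Ours concern every agent in every network.

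Two of our tools have direct precedents. Lemma 3 and Proposition 4 refine the argument about an eventually correct history used by Brandl [2025] and Liu [2026]. In Section 4 we select a period in which public beliefs barely move, as in Liu's switching lemma.

Independence also matters when each agent acts only once. Dasaratha and He [2019] show that isolated silos can help other agents learn. A recent comment on learning with bounded beliefs [arXiv:2612.33492] gives a necessary condition for learning in terms of a count of "separate judgments".

## 2. Definitions and results

### 2.1. The probability space

The state $\Theta\in\{+1,-1\}$ is uniformly distributed, and $\mathbb P^\theta$ and $\mathbb E^\theta$ refer to conditioning on $\Theta=\theta$. Agent $i$ receives a signal $X^i_t$ in each period $t\ge1$. Given the state, signals are i.i.d. across agents and periods, with law $\nu_\theta$. We identify a signal with its log-likelihood ratio, so that $d\nu_+/d\nu_-(x)=e^x$. Put
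$$L^i_t=X^i_1+\dots+X^i_t,\qquad \kappa=\mathbb E^+[X].$$

Throughout, signals are assumed to be

- *informative*: $\kappa>0$;
- *symmetric*: $\nu_-$ is the reflection of $\nu_+$;
- *light-tailed*: $\mathbb E^+[e^{\beta X}]<\infty$ for some $\beta>0$.

The binary signals of Harel et al. [2014] and Normal signals qualify. For one lower bound we also need the following condition.

**(U)** For some $B$, both $\nu_+$ and $\nu_-$ have densities that are everywhere at least $e^{-B(1+|x|)}$.

Uniformly distributed private beliefs satisfy all of these conditions, since $\nu_+$ then has density $2e^{2x}/(1+e^x)^3$.

The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on the signal distribution.

### 2.2. The agents' actions

A commonly known directed network on $N$ agents specifies whom each agent observes. Agent $i$'s information $\mathcal F^i_t$ consists of her signals through period $t$ and the actions of those she observes through period $t-1$. Her action $A^i_t$ is the sign of her posterior log-likelihood ratio. As in Harel et al. [2014], an indifferent agent plays $0$, which counts as a mistake.

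Agent $j$ *influences* $i$ if $i$ observes $j$, directly or through a chain of other agents. A *component* is a maximal set of agents any two of whom influence each other. The network is *acyclic* if all components are singletons. Its *width* is the largest size of a set of agents none of whom influences another.

By conditional independence,
$$A^i_t=\operatorname{sgn}(L^i_t+S^i_t),\tag{1}$$
where $S^i_t$ depends only on the past actions of $i$ and of those she observes. It is the log-likelihood ratio of the observed actions when $i$'s own actions are held fixed. We set it to zero when the observed actions are impossible.

A *history* $h$ lists the agents' actions period by period. Let $p_i^\theta(t)$ be the probability, in state $\theta$, that $i$'s signals lead her to follow $h$ through period $t$ when the actions she sees are those of $h$. Then
$$\mathbb P^\theta[h\text{ through }t]=\prod_i p^\theta_i(t).\tag{2}$$
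We consider only histories whose finite prefixes have positive probability, and write $\lambda_i(t)=\log(p_i^+(t)/p_i^-(t))$. Each $p_i^\theta$ is nonincreasing and starts at one, so
$$\sum_{s=1}^t|\lambda_i(s)-\lambda_i(s-1)|\le-\log p_i^+(t)-\log p_i^-(t).\tag{3}$$

By symmetry, the probability of a mistake is the same in both states. We use optimality in two forms. First,
$$\mathbb P^-[E]\le\mathbb P^+[E]\quad\text{if }E\in\mathcal F^i_t\text{ and }A^i_t\ne-1\text{ on }E.\tag{4}$$
Second, if $O$ is any finite-valued observation available to $i$ in period $t$, then (4) gives
$$\mathbb P[A^i_t\neq\Theta]\le\sum_o\min_\theta\mathbb P^\theta[O=o]\le\sum_o\sqrt{\mathbb P^+[O=o]\,\mathbb P^-[O=o]}.\tag{5}$$

### 2.3. Asymptotics

The *speed* of agent $i$ is
$$r_i=\liminf_{n\to\infty}-\frac1n\log\mathbb P[A^i_n\ne\Theta].$$

We recall some standard facts on large deviations (see Dembo and Zeitouni [1998]). The function $\psi(s)=\log\mathbb E^+[e^{-sX}]$ is smooth and strictly convex on a neighborhood of $[0,1]$, and $\psi(s)=\psi(1-s)$. For each $x\in[-\kappa,\kappa]$ there is an $s\in[0,1]$ such that the *tilted law* $e^{-sX-\psi(s)}d\nu_+$ has mean $x$. Put $I(x)=-sx-\psi(s)$. Chernoff's bound is
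$$\mathbb P^+[L_t\le xt]=\mathbb P^-[L_t\ge-xt]\le e^{-tI(x)}.\tag{6}$$

The function $I$ is convex and decreases strictly from $\kappa$ to $0$. It satisfies
$$I(-x)=I(x)+x,\qquad I(x)\le\frac{\kappa-x}2,\qquad c(\kappa-x)^2\le I(x)\le C(\kappa-x)^2.\tag{7}$$
An isolated agent has speed $a=I(0)$. By (5), every agent has speed at least $a$, and $r_i\ge r_j$ whenever $j$ influences $i$.

Hoeffding's [1965] trade-off between the two error exponents of a test is the function $H$ defined by $H(I(x))=I(-x)$. It is a continuous, strictly decreasing involution of $[0,\kappa]$. It is convex, since its slope is $-(1-s)/s$ and $s$ increases with $I(x)$. Set $H(u)=0$ for $u\ge\kappa$. By (7), $\kappa-I(-x)$ lies between $(\kappa-x)/2$ and $\kappa-x$. Hence, for $u\in[0,\kappa]$,
$$c\sqrt u\le\kappa-H(u)\le C\sqrt u,\qquad H(\kappa-u)\le Cu^2.\tag{8}$$

### 2.4. Main results

**Theorem 1 (Width and the speed of learning).** *Let signals be informative, symmetric and light-tailed.*

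1. *In an acyclic network of width $w$, every agent's speed is less than $w\kappa$.*
2. *For every $w\ge1$ and $\gamma<\kappa$, there is an acyclic network of width $w$ in which some agent's speed is at least $w\gamma$.*
3. *In any network with $N$ agents and width $w$, every agent's speed is at most $Cw\log(2N/w)$.*
4. *Under (U), for all $1\le w<N$ there is a network with $N$ agents and width $w$ in which some agent's speed is at least $cw\log(2N/w)$.*

The upper bounds also hold with the limit superior in place of the limit inferior. For a given agent, $N$ and $w$ may be computed among her and those who influence her.

**Corollary 2 (Mutual observation can speed up learning).** *Assume (U). For arbitrarily large $N$ there are networks $G_1\subset G_2\subset G_3$ on the same $N$ agents, each obtained from the previous one by making some one-way links mutual, such that all speeds in $G_1$ and $G_3$ are below $\kappa$, while some agent in $G_2$ has speed at least $c\log N$.*

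### 2.5. Information transmission efficiency

An agent who saw a fraction $\alpha$ of every other agent's signals would have speed $(1+\alpha(N-1))a$. The efficiency of Harel et al. [2014] therefore extends to $N\ge2$ agents as $\alpha_i=(r_i/a-1)/(N-1)$. Part (3) of Theorem 1 gives
$$\alpha_i\le C\,\frac wN\log\frac{2N}w .$$
Thus efficiency vanishes, for all agents at once, whenever $w/N\to0$.

Conversely, consider an agent who observes $w$ isolated agents. Applying (5) to their last actions shows that her speed is at least $wa/2$. A width proportional to $N$ is therefore enough to allow a positive limiting efficiency.

## 3. Observing actions in an arbitrary network

We establish two inequalities between speeds. The first says that an agent with speed $r$ contributes at most $H(r)$ to anyone's speed. It rests on the following lemma, which is proved in the appendix.

**Lemma 3.** *Let $E_1\supset E_2\supset\cdots$ be events, with $E_t$ determined by the first $t$ signals of one agent. Suppose that $\mathbb P^+[\bigcap_tE_t]>0$ and that $\mathbb P^+[E_{t-1}\setminus E_t]\le e^{-ut+o(t)}$ for some $u\ge0$. Then $\mathbb P^-[E_n]\ge e^{-H(u)n-o(n)}$.*

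**Proposition 4.** *For every agent $v$ in every network,*
$$\limsup_{n\to\infty}-\frac1n\log\mathbb P[A^v_n\ne\Theta]\le\sum_iH(r_i).$$

*Proof.* Mistake probabilities are summable. Hence in state $+1$, almost surely, everyone eventually plays $+1$ forever. There are countably many such histories, so one of them, $h$, has probability $\pi>0$.

Let $E_t$ be the set of signal sequences that lead agent $i$ to follow $h$ through period $t$. Take $t$ large. If her signals lie in $E_{t-1}\setminus E_t$, and the others' signals lead them to follow $h$, then she makes a mistake in period $t$. By (2),
$$\pi\,\mathbb P^+[E_{t-1}\setminus E_t]\le\mathbb P^+[A^i_t\ne+1]\le e^{-r_it+o(t)}.$$
Lemma 3 gives $p_i^-(n)\ge e^{-H(r_i)n-o(n)}$. Multiply over $i$, and note that in state $-1$ the history $h$ has $v$ making a mistake in every late period. ∎

The second inequality says that a component must be faster than the agents it observes, by an amount that grows with its size. All members of a component have the same speed.

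**Proposition 5.** *Let $V$ be a component with $m$ members and speed $r<\kappa$. Let $\rho$ be either $0$ or the speed of an agent outside $V$ whom some member observes. Then*
$$(m-1)H(r)+H(r-\rho)\le r .$$

The proof is in the appendix. Roughly, the left side is the exponential cost of all members being wrong together. The main step shows that when $r<\kappa$, disagreement offers no cheaper way for a member to be wrong.

The two propositions are sometimes tight together. For an agent who observes one isolated agent they give $r=a+H(r)$, the unidirectional rate of Harel et al. [2014]. For a strongly connected network they give $r=NH(r)$, which agrees with the rate found by Liu [2026] for complete networks and binary signals.

Influence is a partial order on components, and its largest antichain has $w$ elements. Dilworth's [1950] theorem states that such an order can be partitioned into $w$ chains. Fix one chain and discard the components with speed at least $\kappa$, which contribute nothing in Proposition 4.

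Let the remaining components be $V_1,V_2,\dots$ in order of influence, with sizes $m_k$ and speeds $\rho_1\le\rho_2\le\cdots<\kappa$. Put $\rho_0=0$ and $\Delta_k=\rho_k-\rho_{k-1}$. For $k\ge2$, some member of $V_k$ observes an outside agent who belongs to $V_{k-1}$ or is influenced by it. That agent has speed at least $\rho_{k-1}$. Since $H$ is decreasing, Proposition 5 gives, for every $k\ge1$,
$$(m_k-1)H(\rho_k)+H(\Delta_k)\le\rho_k .\tag{9}$$

In particular $H(\Delta_k)\le\rho_k$. As $H$ is a decreasing involution, this means $H(\rho_k)\le\Delta_k$. The increments telescope, and so
$$\sum_kH(\rho_k)<\kappa.\tag{10}$$

## 4. Observing actions unidirectionally

In an acyclic network every $m_k$ equals one. Summing (10) over the $w$ chains and applying Proposition 4 proves part (1) of Theorem 1.

**Theorem 6.** *In an acyclic network of width $w$, every speed is less than $w\kappa$.*

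To approach this bound, an organization must handle disagreement among its $w$ independent sources. Majority rule fails once half of them are wrong. We therefore add layers of review, whose members rely on their own signals when the evidence below them is balanced.

### 4.1. The pyramid

For each interval $[i,j]$ with integer endpoints $0\le i<j\le w$, create a *department* of $m$ agents arranged in a line. Each agent observes her predecessors in her own department. She also observes everyone in the departments of the proper subintervals of $[i,j]$. One further agent, $v$, observes everyone.

The network is acyclic. Mutually uninfluenced agents belong to departments whose intervals are not nested, and such intervals have distinct left endpoints. So the width is at most $w$, and the departments $[i,i+1]$ show that it equals $w$.

The next lemma says that if every department ends up with decisive evidence, then there are $w$ units of evidence against one of the states.

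**Lemma 7.** *Let $d^+$ and $d^-$ be nonnegative measures on a finite set. For $0\le i<j\le w$, let $O_{ij}$ be subsets such that $O_{i'j'}\subset O_{ij}$ when $[i',j']\subset[i,j]$, and such that intervals with disjoint interiors have disjoint sets. If $|d^+(O_{ij})-d^-(O_{ij})|\ge1$ for all $i<j$, then $\max_\theta d^\theta(O_{0w})\ge w$.*

*Proof.* Color $[i,j]$ by the $\theta$ for which $d^\theta(O_{ij})$ is larger. We show by induction on length that an interval of color $\theta$ has $d^\theta(O_{ij})\ge j-i$. Length one is immediate.

Let $[i,j]$ be longer and have color $\theta$. Call $k\in(i,j]$ *reachable* if $[i,k]$ can be tiled by proper subintervals of $[i,j]$ of color $\theta$. If $j$ is reachable, add up the induction hypothesis over the tiles.

Otherwise, let $k$ be the smallest reachable point, or $k=j$ if there is none. The interval $[i,k-1]$ is a point or has color $-\theta$, because $k-1$ is not reachable. The interval $[k,j]$ is a point or has color $-\theta$, because $j$ is not reachable. Their total length is $j-i-1$. By induction $d^{-\theta}(O_{ij})\ge j-i-1$, and so $d^\theta(O_{ij})\ge j-i$. ∎

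**Theorem 8.** *Let $0<\gamma<\kappa$ and $m\ge2w\kappa/I(\gamma)$. Then in the pyramid $r_v\ge w\gamma$.*

*Proof.* By (5), it suffices to bound $\sum_h\min_\theta\mathbb P^\theta[h]$ over the length-$n$ histories of the agents other than $v$. All error terms below are uniform over histories.

Let $O(u)$ be the set of agents whom $u$ observes. It contains everyone who influences her, so
$$S^u_t=\sum_{u'\in O(u)}\lambda_{u'}(t-1).$$

*Grouping the histories.* Histories with $\min_\theta\mathbb P^\theta[h]\le3^{-Nn}e^{-w\kappa n}$ contribute at most $e^{-w\kappa n}$ in total. On any other history, (2) and (3) show that the total variations of the $\lambda_u$ sum to $O(n)$. Hence one of the last $\lceil\sqrt n\rceil$ periods, say $t$, satisfies
$$\sum_u|\lambda_u(t)-\lambda_u(t-1)|=O(\sqrt n).$$

Classify these histories by $t$, by the actions in period $t$, and by the integer parts of all the $\lambda_u(t)$. The number of classes is polynomial in $n$. Fix a class, and let $\mathcal H$ be the set of its length-$t$ prefixes. The class contributes at most $\min_\theta\mathbb P^\theta[\mathcal H]$, so we need to show that
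$$\max_\theta\big(-\log\mathbb P^\theta[\mathcal H]\big)\ge w\gamma n-o(n).\tag{11}$$

*Dividing the cost among agents.* Let $\mu=\mathbb P^+[\,\cdot\mid\mathcal H]$, viewed as a distribution on length-$t$ histories. The log-likelihood ratio varies by at most $N$ on $\mathcal H$. Therefore, for both $\theta$,
$$D_{KL}(\mu\,\|\,\mathbb P^\theta)=-\log\mathbb P^\theta[\mathcal H]+O(1).$$

Order the agents so that each follows those she observes, and reveal their action sequences in this order. The chain rule gives $D_{KL}(\mu\,\|\,\mathbb P^\theta)=\sum_ud^\theta(u)$, where $d^\theta(u)\ge0$ is the conditional divergence of $u$'s sequence given the earlier ones. By (2), $d^-(u)-d^+(u)=\mathbb E_\mu[\lambda_u(t)]$. Regarding $d^\pm$ as measures on the agents, we have throughout $\mathcal H$
$$S^u_t=d^-(O(u))-d^+(O(u))+o(n).$$

Call $u$ *undecided* if $|d^-(O(u))-d^+(O(u))|\le\gamma n$. Her action in period $t$ is constant on $\mathcal H$. Suppose that she is undecided and that this action is not $-1$. Then $L^u_t\ge-\gamma n-o(n)$ on $\mathcal H$. Given the earlier agents' sequences, this has probability at most $e^{-I(\gamma)n+o(n)}$ in state $-1$, and so $d^-(u)\ge I(\gamma)n-o(n)$. If her action is $-1$, the same bound holds for $d^+(u)$.

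*Two cases.* If some department consists only of undecided agents, then the two divergences sum to at least $mI(\gamma)n-o(n)\ge2w\kappa n-o(n)$, and (11) follows.

Otherwise, choose in each department $[i,j]$ an agent $u_{ij}$ who is not undecided. The sets $O_{ij}=O(u_{ij})$ and the measures $d^\pm/(\gamma n)$ satisfy the hypotheses of Lemma 7, which again gives (11). ∎

This is part (2) of Theorem 1.

## 5. Observing actions with feedback

When components have several members, we must also bound the terms $(m_k-1)H(\rho_k)$ in each chain. Write $\varepsilon_k=\kappa-\rho_k$. By (9) and (8),
$$(m_k-1)H(\rho_k)\le\kappa-H(\Delta_k)-\varepsilon_k\le C\sqrt{\Delta_k}-\varepsilon_k\le\frac{C^2\Delta_k}{4\varepsilon_k}.$$
The left side is also at most $\kappa$. Since $\min\{1,y\}\le2\log(1+y)$ for $y\ge0$, and $1+\Delta_k/\varepsilon_k=\varepsilon_{k-1}/\varepsilon_k$, it follows that
$$(m_k-1)H(\rho_k)\le C\log\frac{\varepsilon_{k-1}}{\varepsilon_k}.\tag{12}$$

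Let $\varepsilon_*=\kappa\sqrt{w/N}$. The components with $\varepsilon_k\ge\varepsilon_*$ form an initial segment of the chain. By (10) and (12), their members contribute at most $\kappa+C\log(\kappa/\varepsilon_*)$ to the sum in Proposition 4.

Every other agent has speed above $\kappa-\varepsilon_*$. By (8), all such agents in the network together contribute at most $CN\varepsilon_*^2=C\kappa^2w$. Adding over the $w$ chains proves part (3) of Theorem 1.

**Theorem 9.** *In any network with $N$ agents and width $w$, every speed is at most $Cw\log(2N/w)$.*

## 6. Observing actions bidirectionally within committees

In this section we assume (U). Indifference then has probability zero.

Consider committees $V_1,\dots,V_K$. Committee $V_k$ consists of one *gatekeeper* and $k$ *ordinary members*, all of whom observe each other. For $k\ge2$ the gatekeeper also observes everyone in $V_{k-1}$. We call the history of $V_{k-1}$ her *input*; for $k=1$ the input is empty. This network has width one and $K(K+3)/2$ agents.

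Let $\rho_k$ be the speed of $V_k$, with $\rho_0=0$. We first show that these speeds approach $\kappa$ no faster than $1/k$.

**Lemma 10.** *For every $k\ge1$,*
$$kH(\rho_k)+H(\rho_k-\rho_{k-1})=\rho_k\qquad\text{and}\qquad\rho_k\le\kappa-\frac{c_0}k .$$
*Moreover, for each $\theta$ there is an infinite history $f_k^\theta$ of $V_k$ that has positive probability in state $\theta$, and whose first $t$ periods have probability $e^{-\rho_kt+o(t)}$ in state $-\theta$.*

This lemma describes typical histories. An observer's mistakes could instead come from rare histories, in which one committee becomes very confident and passes its confidence down the chain. The next proposition excludes this: whatever its input, committee $k$ reveals new information at a rate of at least $c/k$.

**Proposition 11.** *For each $k$, uniformly over inputs $f$ of length $n$,*
$$\sum_h\sqrt{\mathbb P^+[h\mid f]\,\mathbb P^-[h\mid f]}\le e^{-cn/k+o(n)},$$
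*where $h$ ranges over the length-$n$ histories of $V_k$. The constant $c$ does not depend on $k$.*

Both proofs are in the appendix.

Now take $w$ disjoint copies of the chain of committees, and add an agent $v$ who observes everyone. The probability of a joint history is the product of the committees' conditional probabilities given their inputs. Apply (5), and sum over the committees of each chain from last to first. Proposition 11 gives
$$r_v\ge cw\sum_{k=1}^K\frac1k\ge cw\log(K+1).\tag{13}$$

Given $w<N$, take the largest $K$ with $wK(K+3)/2\le N-1$. If $K\ge1$, then $2N/w\le(K+1)(K+4)\le(K+1)^4$, so (13) has the required order. If $K=0$, then $N\le2w$, and we let $v$ observe $w$ isolated agents, which gives her speed at least $wa/2$. Any unused agents form a line that starts by observing $v$. This changes neither her speed nor the width. We have proved part (4) of Theorem 1.

**Theorem 12.** *Under (U), for all $1\le w<N$, some network with $N$ agents and width $w$ has an agent with speed at least $cw\log(2N/w)$.*

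### 6.1. Useful groupthink

*Proof of Corollary 2.* Let $G_2$ be one chain of $K$ committees together with the observer $v$. By (13), $r_v\ge c\log N$.

To obtain $G_1$, order each committee with its gatekeeper first, and within it keep only the links by which agents observe their predecessors. This network is acyclic and has width one, so Theorem 6 applies.

To obtain $G_3$, make every link of $G_2$ mutual. All agents then have the same speed $r$. Proposition 4 gives $r\le NH(r)$, which forces $r<\kappa$. ∎

The observer sees the same agents in all three networks. In $G_2$ every one of them has speed below $\kappa$, while her own speed grows without bound.

## 7. Conclusion

With unidirectional observation, the best attainable speed is exactly $\kappa$ per unit of width, in the sense of a supremum. Feedback can add at most a logarithmic factor, and under (U) it does add one.

Two questions remain. The first is whether the logarithm appears for binary or Normal signals. Our proof uses (U) to explain any behavior of a gatekeeper by her own signals, at a controlled cost. Without (U), some behavior may instead certify an extreme event further up the chain. The second is the largest information transmission efficiency of a large network when the width is unrestricted. An observer of isolated agents obtains at least one half in the limit, and we do not know whether, for binary signals, any network does better.

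## Appendix A. Additional proofs

### Proof of Lemma 3

Let $\pi=\mathbb P^+[\bigcap_tE_t]$. Suppose first that $u>0$, and choose $x\in(-\kappa,\kappa)$ and $u'$ with $I(x)<u'<u$. Under a measure $\mathbb Q$, let the signals be independent, with law $\nu_+$ in the first $T$ periods and the tilted law of mean $x$ afterwards.

By the strong law there is an $M$, independent of $T$, with the following property. With $\mathbb Q$-probability at least $1-\pi/3$, the density $d\mathbb Q/d\mathbb P^+$ of the first $t$ signals is at most $Me^{u't}$ for all $t$. Since $\mathbb Q[E_T]\ge\pi$,
$$\mathbb Q\Big[\bigcap_tE_t\Big]\ge\pi-\frac\pi3-\sum_{t>T}Me^{u't}\,\mathbb P^+[E_{t-1}\setminus E_t]\ge\frac\pi3$$
once $T$ is large.

Under $\mathbb Q$, the logarithm of the density $d\mathbb Q/d\mathbb P^-$ of the first $n$ signals is almost surely $(I(x)+x)n+o(n)$. Since $I(x)+x=H(I(x))$, changing measure gives $\mathbb P^-[E_n]\ge e^{-H(I(x))n-o(n)}$. Now let $I(x)$ increase to $\min\{u,\kappa\}$.

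If $u=0$, the last change of measure applies directly with $\mathbb Q=\mathbb P^+$ and $x=\kappa$. ∎

### Proof of Proposition 5

We first prove that
$$(m-1)H(r)+\min\{H(r-\rho),\ \rho+H(r)\}\le r.\tag{14}$$
Suppose that this fails. Choose $r'\in(r,\kappa)$ such that
$$b:=(m-1)H(r')+\min\{H(r'-\rho),\ \rho+H(r')\}>r,$$
and define $x,y\in(-\kappa,\kappa)$ by $I(-x)=r'$ and $I(-y)=r'-\rho$.

Say that $i$ *errs* in period $t$ if $A^i_t\ne-1$. Call a sequence of events $E_n$ *negligible* if $\mathbb P^-[E_n]\le e^{-(r+\delta)n}$ for some $\delta>0$ and all large $n$. This property survives finite unions and bounded shifts of $n$. We will show that a member's mistake in period $n$ is negligible, which contradicts the definition of $r$.

For $\epsilon\in(0,1)$, let $J_n(\epsilon)$ be the set of periods in $[(1-\epsilon)n,n]$. Define two events:

- $W^i_n(\epsilon)$: agent $i$ errs in some period of $J_n(\epsilon)$;
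- $R^i_n(\epsilon)$: agent $i$ plays $+1$ in every period of $J_n(\epsilon)$.

*Step 1: for some $\epsilon_0$, the event $U_n=\bigcap_{i\in V}W^i_n(\epsilon_0)$ is negligible.*

Choose $\epsilon_0$ with $(1-\epsilon_0)\min\{r',b\}>r$. By (4) and (6), each $i\in V$ satisfies
$$\mathbb P^-[i\text{ errs at }t,\ L^i_t\le-xt]\le e^{-r't}.$$

If $\rho>0$, let $g\in V$ observe an outside agent $j$ of speed $\rho$. No member of $V$ influences $j$, so given the state, $j$'s actions are independent of their signals. By (4),
$$\mathbb P^-[g\text{ errs at }t,\ A^j_{t-1}=-1,\ L^g_t\le-yt]\le\mathbb P^+[A^j_{t-1}=-1]\;\mathbb P^+[L^g_t\le-yt]\le e^{-r't+o(t)}.$$

The union of all these events over $t\in J_n(\epsilon_0)$ is negligible. Outside that union, $U_n$ requires each $i\in V$ to have $L^i_t>-xt$ for some $t\in J_n(\epsilon_0)$. If $\rho>0$, it also requires that, for some such $t$, either $j$ errs at $t-1$ or $L^g_t>-yt$.

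We have $I(x)=H(r')$ and $I(y)=H(r'-\rho)$. By independence and (6), these requirements have probability at most $e^{-(1-\epsilon_0)bn+o(n)}$. This proves Step 1.

If $m=1$, the contradiction is already complete. Assume from now on that $m\ge2$.

*Step 2: $R^i_n(\epsilon)$ is negligible for all $i\in V$ and all $\epsilon\in(0,1)$.*

Let $i$ observe $i'\in V$. Choose $\epsilon'\in(0,1)$ with $r\epsilon'<I(x)\epsilon$. We claim that
$$E=R^i_n(\epsilon)\setminus R^{i'}_{n-1}(\epsilon')$$
is negligible. Put $s=\lceil(1-\epsilon)n\rceil$ and $F=\{L^i_n-L^i_s<x(n-s)\}$.

On $E\setminus F$, agent $i$ errs at $s$ and afterwards receives high signals. These two events are independent, so
$$\mathbb P^-[E\setminus F]\le e^{-rs-r'(n-s)+o(n)},$$
which is negligible.

For $E\cap F$, fix all signals except $X^i_{s+1},\dots,X^i_n$. If $E$ occurs, then raising these signals changes nobody's action through period $n$. This follows from (1) by induction on time, because $i$ already plays $+1$ in all the affected periods. Thus $E$ is increasing in these signals, while $F$ is decreasing.

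Harris's [1960] inequality states that an increasing event and a decreasing event of independent real random variables are nonpositively correlated. Together with (4) and (6), it gives
$$\mathbb P^-[E\cap F]\le\mathbb P^+[E\cap F]\le\mathbb P^+[E]\,e^{-I(x)(n-s)}.$$
In state $+1$, the event $E$ requires a mistake by $i'$ during $J_{n-1}(\epsilon')$. So $\mathbb P^+[E]\le e^{-r(1-\epsilon')n+o(n)}$, and the choice of $\epsilon'$ proves the claim.

Apply the claim successively along observation paths from $i$. Apart from a negligible event, $R^i_n(\epsilon)$ implies that every member of $V$ plays $+1$ in one of the last $m$ periods. For large $n$ this implies $U_n$, so Step 2 follows from Step 1.

*Step 3: a mistake in period $n$ is negligible.*

Let $i$ observe $i'$, both in $V$, and fix $\epsilon\in(0,1)$. By (4), symmetry and Step 2, there is a $\delta>0$ such that for large $t$
$$\mathbb P^-[i\text{ errs at }t,\ i'\text{ plays }-1\text{ throughout }J_{t-1}(\epsilon/2)]\le\mathbb P^-[R^{i'}_{t-1}(\epsilon/2)]\le e^{-(r+\delta)t}.$$

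Choose $\epsilon'\in(0,\epsilon/2)$ with $(r+\delta)(1-\epsilon')>r$. For large $n$ and $t\in J_n(\epsilon')$ we have $J_{t-1}(\epsilon/2)\subset J_n(\epsilon)$. A union bound over $t$ shows that $W^i_n(\epsilon')\setminus W^{i'}_n(\epsilon)$ is negligible.

Apply this along a path from $i$ to any member $i''$, choosing the window lengths backwards from $\epsilon_0$. It follows that $\{i\text{ errs at }n\}\setminus W^{i''}_n(\epsilon_0)$ is negligible for every $i''\in V$. By Step 1, $\{i\text{ errs at }n\}$ is negligible. This contradiction proves (14).

*Evaluating the minimum.* By (14), one of the two terms in the minimum is at most $r$. In either case $H(r)\le r-\rho$. The convex function $u\mapsto u+H(u)$ has the same value at $H(r)$ and at $r$, and $r-\rho$ lies between these points. Hence $H(r-\rho)\le\rho+H(r)$, and (14) is the stated inequality. ∎

### Notation for a committee

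Fix $k$ and a history $h$ of $V_k$. For ordinary members, $p_i^\theta$ and $\lambda_i$ are as in Section 2.2. Put $\Lambda(t)=\sum_i\lambda_i(t)$, where the sum is over ordinary members.

We treat the gatekeeper $g$'s signals and input together as her private information. Given the state, it is independent of the ordinary members' signals, and the committee's actions do not affect it. Let $p_g^\theta(t)$ be the probability that this information leads her to follow $h$ through period $t$, and let $\lambda_g=\log(p_g^+/p_g^-)$. With these definitions, (2) and (3) hold for the committee.

Let $Y_t$ be the log-likelihood ratio of the first $t$ periods of the input. Then
$$S^g_t=Y_{t-1}+\Lambda(t-1),\qquad S^i_t=\lambda_g(t-1)+\Lambda(t-1)-\lambda_i(t-1).\tag{15}$$

### Proof of Lemma 10

We argue by induction on $k$, with $f^\pm_0$ the empty input. Assume that $\rho_{k-1}<\kappa$ and that $f^\pm_{k-1}$ have been constructed. As in Proposition 4, choose a history $h=f_k^+$ of $V_k$ that is eventually all $+1$ and has probability $\pi>0$ in state $+1$. The argument given there shows that each ordinary member has
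$$p_i^-(t)\ge e^{-H(\rho_k)t-o(t)}.$$

Let $E_t$ be the set of the gatekeeper's signal sequences that lead her to follow $h$ through period $t$ when her input is $f^-_{k-1}$. We check the hypotheses of Lemma 3.

In state $+1$, the first $t-1$ periods of this input have probability $e^{-\rho_{k-1}t+o(t)}$. A late departure from $h$ is a mistake. Therefore
$$\mathbb P^+[E_{t-1}\setminus E_t]\le e^{-(\rho_k-\rho_{k-1})t+o(t)}.$$

Along this input $Y_t=-\rho_{k-1}t+o(t)$, and along $h$ we have $\Lambda(t)\ge\log\pi$. In state $+1$ the walk $L^g$ has drift $\kappa>\rho_{k-1}$. By (U), with positive probability it produces the required initial actions and then jumps above any prescribed level. From a high enough level, it keeps her playing $+1$ forever with positive probability. So $\mathbb P^+[\bigcap_tE_t]>0$.

The input $f^-_{k-1}$ has positive probability in state $-1$. Lemma 3 therefore gives $p^-_g(t)\ge e^{-H(\rho_k-\rho_{k-1})t-o(t)}$. Writing $\sigma=kH(\rho_k)+H(\rho_k-\rho_{k-1})$, we obtain
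$$e^{-\sigma t-o(t)}\le\mathbb P^-[h\text{ through }t]\le e^{-\rho_kt+o(t)}.$$
The upper bound holds because, for large $t$, the history ends in a mistake.

Thus $\rho_k\le\sigma$. If $\rho_k\ge\kappa$, then $\sigma=H(\rho_k-\rho_{k-1})<\kappa$, which is impossible. So $\rho_k<\kappa$, and Proposition 5 gives $\sigma\le\rho_k$. This proves the recursion and the claim about $f^+_k$. Take $f_k^-$ to be its mirror image.

Finally, let $\varepsilon_k=\kappa-\rho_k$. The recursion and (8) give
$$c\sqrt{\varepsilon_{k-1}-\varepsilon_k}\le\varepsilon_k+kH(\rho_k)\le\varepsilon_k(1+Ck\varepsilon_k).$$
If $k\varepsilon_k\le1$, this yields $\varepsilon_{k-1}-\varepsilon_k\le C\varepsilon_k^2$, and hence $1/\varepsilon_k\le1/\varepsilon_{k-1}+C$. Otherwise $1/\varepsilon_k<k$. By induction, $1/\varepsilon_k\le k/c_0$ for a suitable $c_0$. ∎

### Proof of Proposition 11

Put $\rho=\rho_{k-1}$ and $\varepsilon=c_0/k$, so that $\rho\le\kappa-\varepsilon$. Let
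$$z=\eta\varepsilon n,\qquad\tau=\lceil C_1z\rceil .$$
The constants $C_1\ge\max\{1,10/\kappa\}$ and $\eta\le1/8$ will be chosen in that order, with $C_1\eta\kappa<1$. Both depend only on the signal distribution. The horizon $n$ is large, in a way that may depend on $k$ but not on the input or the history.

Consider four conditions on a length-$n$ history $h$ of $V_k$:

- **(a)** $\sum_i|\lambda_i(t)|\le z$ for all $t\le n$, where the sum is over ordinary members;
- **(b)** $\sum_{t\le\tau}|\Lambda(t)-\Lambda(t-1)|\le z+2\tau$;
- **(c)** $|\lambda_g(t-1)|\ge0.8\kappa t$ for all $\tau<t\le n$;
- **(d)** $|\lambda_g(n-1)|\ge(\kappa-\varepsilon/4)n$.

The first two say that ordinary members reveal little. The last two say that the gatekeeper's actions are persuasive. We show that histories violating a condition contribute little to the sum, and then that no history satisfies all four.

*Step 1: histories that violate a condition.*

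Call $\sqrt{\mathbb P^+[h\mid f]\,\mathbb P^-[h\mid f]}$ the *weight* of $h$. By Cauchy–Schwarz, a set $\mathcal H$ of histories has total weight at most $\sqrt{\mathbb P^+[\mathcal H\mid f]\,\mathbb P^-[\mathcal H\mid f]}$. In particular, the continuations of a prefix weigh no more than the prefix.

The conditional probability of a length-$t$ prefix is $q^\theta(t)\prod_ip_i^\theta(t)$, where $q^\theta(t)$ is the probability that the gatekeeper follows it given the input $f$.

For (a), use $\sqrt{p_i^+p_i^-}\le(p_i^++p_i^-)e^{-|\lambda_i|/2}$. The prefixes that violate (a) in period $t$ weigh at most
$$e^{-z/2}\sum_h(q^++q^-)\prod_i(p_i^++p_i^-)\le2^{k+1}e^{-z/2}.$$
The inequality holds because each term of the expanded product is a probability distribution on prefixes, obtained by drawing each agent's signals from one of the two laws.

For (b), let $\alpha^\theta$ be the conditional probability of the ordinary members' actions in period $t$, given the past. Let $\beta^\theta$ be that of the gatekeeper's action. In period $t$ the weight of a prefix is multiplied by
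$$\sqrt{\alpha^+\alpha^-\beta^+\beta^-}\le e^{-|\Lambda(t)-\Lambda(t-1)|/2}\,(\alpha^++\alpha^-)\frac{\beta^++\beta^-}2 .$$
Without the exponential, the right side sums to $2$ over that period's actions. So the histories that violate (b) weigh at most $2^\tau e^{-z/2-\tau}\le e^{-z/2}$.

For (c) and (d), consider the histories on which $|S_t^i|\le xt$ for all ordinary members, where $0<x<\kappa$. Fix the ordinary members' actions in period $t$. At least $k/2$ of them take the same action $\theta$, and each of these has $\theta L^i_t\ge-xt$. In state $-\theta$ this has probability at most $e^{-ktI(x)/2}$. These histories therefore weigh at most
$$2^ke^{-ktI(x)/4}.$$

Suppose that (a) holds. By (15), a violation of (c) in period $t$ falls under this bound with $x=0.9\kappa$ and $t>z$. A violation of (d) falls under it with $t=n$ and $x=\kappa-\varepsilon/8$, and then $kI(x)\ge c/k$ by (7).

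Altogether, the histories that violate some condition weigh at most $e^{-cn/k+o(n)}$.

*Step 2: explaining the gatekeeper's actions by her own signals.*

Suppose that $h$ satisfies (a) and (b), and let $h^g_t$ denote the gatekeeper's actions. Let $\tau\le T\le n$, and let $J$ be the number of periods $t\in(\tau,T]$ with $h^g_t\ne h^g_{t-1}$. We claim that, for both $\theta$,
$$-\log p_g^\theta(T)\le(\kappa-\varepsilon/2)T+C_2\big(\tau+(J+1)z\big),\tag{16}$$
where $C_2$ does not depend on $C_1$ or $\eta$.

Recall that $p_g^\theta$ averages over all inputs. We bound it from below by using only the input $f^\theta_{k-1}$, whose probability in state $\theta$ is at least $e^{-z}$ for large $n$. By Lemma 10, along this input $|Y_{t-1}-\theta\rho t|\le z$ for all $t\le n$. As in (3), the total variation of $Y$ through period $\tau$ is at most $\rho\tau+o(\tau)$.

In each period $t\le\tau$, require that
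$$h^g_t\,(L^g_t+S^g_t)\in(0,1).$$
Given the previous requirement, this asks $X^g_t$ to lie in a unit interval all of whose points are within $2+|S^g_t-S^g_{t-1}|$ of zero, where $S^g_0=0$. By (U), (b) and $z\le\tau$, these $\tau$ requirements have probability at least $e^{-C\tau}$.

Now put $Z_t=L^g_t+\theta\rho t$. By (a) and (15), $Z_t$ is within $2z$ of $L^g_t+S^g_t$. Hence $|Z_\tau|\le3z$, and the gatekeeper plays $h^g_t$ whenever $h^g_tZ_t>2z$.

Divide $(\tau,T]$ into at most $J+1$ blocks on which $h^g$ is constant. In the first period of each block, require $h^g_tZ_t\in(4z,4z+1)$. In the rest of the block, require $Z$ to stay within $z$ of that value. These requirements produce the desired actions.

The first requirement in a block asks for a signal of size at most $10z$ in a given unit interval. By (U) it has probability at least $e^{-Cz}$.

For the second, suppose that $u$ periods remain in the block. Under the tilted law of mean $-\theta\rho$, the walk $Z$ is centered, and its increments have finite variance. Since $z$ is proportional to $n$, Kolmogorov's inequality shows that the requirement holds with tilted probability at least $1/2$. On that event, the density of $\mathbb P^\theta$ with respect to the tilted law is at least $e^{-uI(-\rho)-z}$.

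By (7), $I(-\rho)\le(\kappa+\rho)/2\le\kappa-\varepsilon/2$. Multiplying these bounds proves (16).

*Step 3: no history satisfies all four conditions.*

Fix $C_1\ge2C_2/\kappa$, and suppose that $h$ satisfies (a)–(d). When the gatekeeper plays $+1$ in period $t$, the log-likelihood ratio of her private information exceeds $-\Lambda(t-1)$. Integrating over the private information consistent with $h$ gives $\lambda_g(t)\ge-z$. The case of $-1$ is symmetric, so $h^g_t\lambda_g(t)\ge-z$. Together with (c), this gives
$$h^g_t\lambda_g(t)\ge0.8\kappa(t+1)\qquad(\tau\le t\le n-1).$$

Let $t_1<\dots<t_J$ be the periods in $(\tau,n-1]$ in which she switches, and suppose that $J\ge1$. The values of $\lambda_g$ at $t_1-1,\dots,t_J-1,t_J$ alternate in sign. Since $\lambda_g(0)=0$, its total variation through period $t_J$ is at least
$$2\sum_{j=1}^J|\lambda_g(t_j-1)|+|\lambda_g(t_J)|\ge1.6\kappa\tau(J-1)+2.4\kappa t_J .$$
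By (3) and (16), the same variation is at most $2\kappa t_J+2C_2\tau+\kappa\tau(J+1)$. Comparing the two bounds gives
$$0.6J\le2.6+2C_2/\kappa .$$

Thus $J$ is bounded by a constant. Applying (16) with $T=n-1$ now gives
$$|\lambda_g(n-1)|\le\max_\theta\big(-\log p^\theta_g(n-1)\big)\le(\kappa-\varepsilon/2)n+C_3z,$$
where $C_3$ does not depend on $\eta$ or $k$. For $\eta<1/(4C_3)$ this contradicts (d). Every history therefore violates one of the conditions, and Step 1 completes the proof. ∎
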